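# A Short Proof of the Linear Exit Time Bound for Gradient Descent Trajectories Around Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the exit time theorem of Dixit, Gürbüzbalaban and Bajwa. The theorem bounds the time that first-order approximations of gradient descent trajectories need to leave an $\epsilon$-neighborhood of a nondegenerate saddle point. Its original proof uses eigenvector perturbation theory, a coordinatewise expansion of the squared distance, and the Lambert $W$ function. We derive the same bound from one scalar recursion and two geometric sums. The argument needs no analyticity, gives an explicit threshold on the initial unstable projection, and applies to the exact trajectory as well. We also determine the scope of the necessary condition that accompanies the theorem.

*Keywords:* Exit time; Gradient descent; Morse function; Saddle escape.

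## 1. Introduction

Gradient descent approaches the minimizer of a smooth, strongly convex function at a geometric rate. On a non-convex function it can be delayed near a saddle point $x^*$, where the gradient is small. One measure of this delay is the *exit time*: the number of iterations after which a trajectory started at distance $\epsilon$ from $x^*$ first lies farther than $\epsilon$ from it. An exit time of order $\log(\epsilon^{-1})$ is called *linear*.

Dixit, Gürbüzbalaban and Bajwa [1] obtained an explicit linear exit time bound for a family of approximate trajectories, provided the starting point has a large enough component in the directions of negative curvature. This paper gives an elementary, self-contained proof of their theorem.

### 1.1 Relation to prior work

Asymptotic results such as [2] show that gradient descent almost surely avoids strict saddle points, but they give no exit time. Among non-asymptotic results, [3] treats gradient and momentum methods on quadratics, and [4] treats a modified Newton method.

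The closest works are [1] and its sequels. The first sequel [5] builds on the perturbation analysis of [1] to find an initial condition that approximately guarantees the bound. The second [6] carries trajectory approximations over to accelerated methods.

Our basic device is to project a perturbed linear recursion onto its unstable subspace. This is the classical argument for instability by the first approximation, which goes back to Lyapunov and, for difference equations, to Perron [7]. It is used in [4, Theorem 3.2]. It is also used in the warm-up of [1, Section 3.2], for the exact trajectory with one unstable direction. That warm-up gives a different bound, involving auxiliary parameters, and does not treat the approximate trajectories of the main theorem. Our observation is that the same device proves the main theorem.

### 1.2 Our contributions

First, Lemma 3.1 and Theorem 3.2 prove the theorem of [1], with the same bound, for the whole family of approximate trajectories, and under weaker hypotheses. No result of [1], [5] or [6] is used.

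Second, we clarify the clause in that theorem which says that the projection threshold necessarily exceeds a certain number $D$. The argument in [1] shows that this is necessary for a particular lower estimate to certify an exit, and we prove it in that sense. Theorem 3.3 shows that the stronger reading, that every valid threshold exceeds $D$, is false for well-conditioned saddles and true for all others, when $\epsilon$ is small.

### 1.3 Notation

Vector norms are Euclidean. The operator and Frobenius norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_F$. Logarithms are natural, an empty matrix product is the identity $I$, and $\inf\emptyset=\infty$.

## 2. Problem formulation

Let $x^*$ be a saddle point of $f:\mathbb R^n\to\mathbb R$. We study gradient descent with step size $1/L$:
$$x_{k+1}=x_k-\tfrac1L\nabla f(x_k),\qquad u_k=x_k-x^*,\qquad \|u_0\|=\epsilon .$$
Its exit time is $K_{exit}=\inf\{K\ge1:\|u_K\|>\epsilon\}$.

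### 2.1 Assumptions

- **A1.** $f$ is twice continuously differentiable.
- **A2.** $\nabla f$ is $L$-Lipschitz.
- **A3.** $\nabla^2f$ is $M$-Lipschitz in operator norm, where $M>0$.
- **A4.** $\nabla f(x^*)=0$, and $\nabla^2f(x^*)$ has eigenvalues of both signs, all of modulus greater than $\beta>0$.

In [1], $f$ is also analytic near $x^*$, and the eigenvalues are divided into groups separated by a gap $\delta$. Here $\delta$ may be any number in $(0,2L]$, a range that contains every such gap.

Throughout, $0<\epsilon<2\beta/M$. Put
$$\eta=\frac{\epsilon M}{2L},\qquad a=1+\frac\beta L-\eta,\qquad c=2+\eta,\qquad q=\frac ca,\qquad b=\frac{\epsilon Mn}{2\delta}.$$
Since $\eta<\beta/L<1$, $n\ge2$ and $\delta\le 2L$, we have
$$1<a<2<c<3,\qquad \eta\le b. \tag{2.1}$$

All matrices are written in an orthonormal eigenbasis $v_1,\dots,v_n$ of $\nabla^2f(x^*)$. A coordinate is *stable* if its eigenvalue is positive and *unstable* otherwise. Let $P$ be the orthogonal projection onto the unstable coordinates, and set
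$$\theta_{us}=\|Pu_0\|/\epsilon,\qquad \theta_s=\|(I-P)u_0\|/\epsilon .$$
Then $\theta_s^2+\theta_{us}^2=1$, and $\theta_{us}^2$ is the unstable projection $\sum_j(\theta_j^{us})^2$ of [1].

### 2.2 Approximate trajectories and the exit time bound

Call a sequence of matrices $\tau=(A_k,B_k)_{k\ge0}$ *admissible* if, for every $k$:

- $A_k$ is diagonal, with stable entries in $[-\eta,\,2-a]$ and unstable entries in $[a,c]$;
- every entry of $B_k$ has modulus at most $b/n$.

The associated *$\epsilon$-precision trajectory* keeps the terms of $(A_{K-1}+B_{K-1})\cdots(A_0+B_0)u_0$ that contain at most one factor $B_r$:
$$\tilde u_K^\tau=A_{K-1}\cdots A_0u_0+\sum_{r=0}^{K-1}A_{K-1}\cdots A_{r+1}\,B_r\,A_{r-1}\cdots A_0u_0. \tag{2.2}$$
Define
$$K_{exit}^\tau=\inf\{K\ge1:\|\tilde u_K^\tau\|>\epsilon\},\qquad K^\iota=\inf\{K\ge1:\inf_\tau\|\tilde u_K^\tau\|>\epsilon\}.$$
By definition, $K_{exit}^\tau\le K^\iota$ for every $\tau$.

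**Remark 2.1.** These are the definitions of [1] in matrix form. The entries of $A_k$ and $B_k$ are its coefficients $c_i^s(k)$, $c_j^{us}(k)$ and $d_{i,l}(k)$. There are three harmless differences.

1. The coordinate formula in [1] lists the factors of (2.2) in the opposite order. Relabeling $k\mapsto K-1-k$ shows that the possible vectors at each time $K$ are the same, so $K^\iota$ is the same.
2. We do not require $B_k$ to be symmetric or to have zero diagonal, which only enlarges the family. The examples in Appendix C have both properties.
3. The intervals in [1] are widened by $\mathcal O(\epsilon^2)$, because a unit directional derivative of the Hessian is bounded there by $M+\mathcal O(\epsilon)$. By A3 it is at most $M$. Keeping the widening amounts to using our results with $M+\mathcal O(\epsilon)$ in place of $M$, which changes the bound below by $o(1)$.

The two quantities in the exit time theorem are
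$$T=\frac{\log\Big(\big(2+\frac{\epsilon M}{2L}\big)\log\Big(\frac{2+\frac{\epsilon M}{2L}}{1+\frac\beta L-\frac{\epsilon M}{2L}}\Big)\frac{2\delta}{\epsilon Mn}\Big)}{2\log\Big(\frac{2+\frac{\epsilon M}{2L}}{1+\frac\beta L-\frac{\epsilon M}{2L}}\Big)},\qquad D=\frac{\epsilon MLn}{\delta(L+\beta)}.$$
In our notation they are determined by
$$b\,q^{2T}=c\log q,\qquad D=\frac{2b}{1+\beta/L}. \tag{2.3}$$

The theorem, which is the last one in [1, Section 3], asserts that there is a threshold $\Delta$ such that $\theta_{us}^2\ge\Delta$ implies $K^\iota\lessapprox T$, and that necessarily $\Delta>D$. It assumes $\epsilon<2\beta/M$ and two further upper bounds on $\epsilon$, which we do not need.

## 3. Exact and approximate gradient trajectories around the saddle point

### 3.1 Intuition behind the proof

Formula (2.2) is the variation-of-constants solution of a linear recursion with a small forcing term. Gradient descent obeys a recursion of the same kind, forced by its Taylor remainder. In both cases, one step multiplies the length of the unstable component by at least $a$, and then loses at most the size of the forcing.

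We sum these losses up to time $\lfloor T\rfloor$ and ask which initial projections survive them. The resulting inequality is linear in $\theta_{us}$, so no transcendental equation arises.

### 3.2 Analysis of trajectories using the unstable projection

**Lemma 3.1.** *For an integer $K\ge1$, let*
$$\psi(K)=a^K\theta_{us}-b\sum_{k=0}^{K-1}a^{K-1-k}\big(\theta_s+c^k\theta_{us}\big).$$
*Then $\|\tilde u_K^\tau\|\ge\epsilon\psi(K)$ for every admissible $\tau$. If $K\le K_{exit}$, then also $\|u_K\|\ge\epsilon\psi(K)$.*

Appendix A contains the proof.

To state the necessary condition, we recall the function that the proof in [1] compares with $1$ in order to certify an exit:
$$\Phi(K)=\big(a^{2K}-2Kbc^{2K-1}\big)\theta_{us}^2-2Kb(2-a)^{2K-1}\theta_s^2-Dc^{2K}.$$
It appears only in part (iii) of the main theorem.

**Theorem 3.2.** *Assume A1–A4 and $0<\epsilon<2\beta/M$. Let $N=\max\{0,\lfloor T\rfloor\}$ and $\sigma=b(q^N-1)/(c-a)$. Then $\sigma<3/4$, and with*
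$$\Delta=\left(\frac{a^{-N}+b/(a-1)}{1-\sigma}\right)^2$$
*the following statements hold.*

*(i) (Exit time.) If $\theta_{us}^2\ge\Delta$, then*
$$K_{exit}^\tau\le K^\iota\le T\quad\text{for every admissible }\tau,\qquad\text{and}\qquad K_{exit}\le T.$$

*(ii) (Orders.) For fixed $\beta/L$, as $b=\epsilon Mn/(2\delta)\to0$,*
$$T=\Theta\big(\log(1/b)\big),\qquad \Delta=\mathcal O\big(b^{\min\{\kappa,2\}}\big),\qquad\text{where }\ \kappa=\frac{\log(1+\beta/L)}{\log\frac{2}{1+\beta/L}}>0 .$$

*(iii) (Necessary condition.) If $\Phi(K)>1$ for an integer $K\ge1$, then $\theta_{us}^2>D$. In that case also $K^\iota\le K<\max\{T,1/(2\log q)\}$.*

Appendix B contains the proof.

By (i) and (ii), the proportion of starting points on the sphere that exit by time $T$ tends to one as $\epsilon\to0$ with the other parameters fixed. Any larger threshold works as well. For instance, $\Delta+D$ exceeds $D$ and still tends to zero.

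Part (iii) gives the necessary condition in the sense in which [1] derives it. It also shows that we cover every starting point certified by the test of [1]. The maximum in (iii) equals $T$ for small $b$.

**Remark 3.1.** The statement in [1] prints a strict inequality between the exit time and $K^\iota$, although its supporting lemma gives the weak one. Only the weak one holds in general. If $\theta_{us}=1$ and $b<a-1$, then $\psi(1)=a-b>1$, and all the exit times equal $1$.

**Remark 3.2.** As in [1], the conclusion is shown to be non-vacuous for sufficiently small $\epsilon$. Some such restriction is unavoidable. The function $f(x,y)=(x^2-y^2)/2$ with $L=M=\delta=1$, $\beta=0.99$ and $\epsilon=0.2$ meets all three bounds on $\epsilon$ in [1], yet $T\approx0.48$, and no exit time is less than $1$.

### 3.3 Scope of the necessary condition

Let $\Delta^*$ be the infimum of all $t\ge0$ for which $\theta_{us}^2\ge t$ implies $K^\iota\le T$. The next result compares this best possible threshold with $D$. It is not needed for Theorem 3.2.

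**Theorem 3.3.** *Fix $\beta/L$ and let $b\to0$.*

*(i) If $\beta/L\le\sqrt2-1$, then $\Delta^*>D$ for all sufficiently small $b$.*

*(ii) If $\beta/L>\sqrt2-1$, then $\Delta^*/D\to0$.*

*(iii) For fixed $n$, $\Delta^*=\Theta\big(b^{\min\{\kappa,2\}}\big)$.*

Appendix C contains the proof.

Thus the threshold in Theorem 3.2 has the optimal order. Part (ii) also shows that a projection of order $\epsilon n/\delta$ is not always needed for a linear exit time, contrary to the informal statement S2 in [1].

### 3.4 Comparison with the matrix perturbation proof

The proof in [1] expands the squared norm of (2.2) into six types of terms and their cross products, and then solves approximately for the time $K$. Working with the length of the unstable component removes the cross products. Solving for $\theta_{us}$ instead of $K$ removes the need for approximation. Table 1 lists the resulting differences.

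| | Proof in [1] | This paper |
|---|---|---|
| Smoothness beyond A2–A3 | Locally analytic | None |
| Techniques | Rayleigh–Schrödinger expansion, squared-norm expansion, Lambert $W$ | Scalar recursion, geometric sums |
| Upper bounds on $\epsilon$ | Three | Only $2\beta/M$ |
| Trajectories | $\epsilon$-precision | $\epsilon$-precision and exact |
| Conclusion | $K^\iota\lessapprox T$ | $K^\iota\le T$ |
| Threshold $\Delta$ | Unspecified | Explicit, of optimal order |

*Table 1: The two proofs of the exit time theorem.*

## 4. Conclusion

The exit time bound of [1] follows from the geometric growth of the unstable component under a small forcing term. One estimate handles both the $\epsilon$-precision trajectories and gradient descent itself. For the $\epsilon$-precision family, it also yields a projection threshold of the best possible order.

## Appendices

## A. Proof of Lemma 3.1 (Growth of the unstable component)

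Let $w_k$ denote either trajectory. We claim that, for $0\le k<K$,
$$w_{k+1}=A_kw_k+e_k,\qquad \|e_k\|\le\epsilon b\big(\theta_s+c^k\theta_{us}\big), \tag{A.1}$$
where $A_k$ is diagonal with unstable entries at least $a$.

For $w_k=\tilde u_k^\tau$, formula (2.2) gives the recursion with $e_k=B_kA_{k-1}\cdots A_0u_0$. The diagonal matrix $A_{k-1}\cdots A_0$ has stable entries of modulus at most $1$ and unstable entries of modulus at most $c^k$. Since $\|B_k\|_2\le\|B_k\|_F\le b$, the bound in (A.1) follows.

For $w_k=u_k$, take $A_k=I-\nabla^2f(x^*)/L$, whose unstable entries exceed $1+\beta/L>a$. Here $k<K\le K_{exit}$, so $\|u_k\|\le\epsilon$. By A3 and (2.1),
$$\|e_k\|=\frac1L\left\|\int_0^1\big(\nabla^2f(x^*+tu_k)-\nabla^2f(x^*)\big)u_k\,dt\right\|\le\frac{M\epsilon^2}{2L}=\epsilon\eta\le\epsilon b .$$
This gives (A.1), because $\theta_s+c^k\theta_{us}\ge\theta_s+\theta_{us}\ge1$.

In both cases $P$ commutes with $A_k$, so
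$$\|Pw_{k+1}\|\ge a\|Pw_k\|-\|e_k\| .$$
Iterating from $\|Pw_0\|=\epsilon\theta_{us}$ gives $\|w_K\|\ge\|Pw_K\|\ge\epsilon\psi(K)$. ∎

## B. Proof of Theorem 3.2 (Exit time bound)

### B.1 Part (i)

If $N=0$, then $\sigma=0$ and $\Delta>1$, so there is nothing to prove. Suppose $1\le N\le T$. Using $x-1\le x^2/4$, then (2.3), and then $\log q\le q-1=(c-a)/a$, we get
$$\sigma\le\frac{bq^{2T}}{4(c-a)}=\frac{c\log q}{4(c-a)}\le\frac{c}{4a}<\frac34 .$$

The two geometric sums in $\psi(N)$ satisfy
$$\sum_{k=0}^{N-1}\frac1{a^{k+1}}<\frac1{a-1},\qquad b\sum_{k=0}^{N-1}\frac{c^k}{a^{k+1}}=\sigma .$$
Since $\theta_s\le1$, the hypothesis $\theta_{us}^2\ge\Delta$ therefore gives
$$\psi(N)>a^N\Big((1-\sigma)\theta_{us}-\frac b{a-1}\Big)\ge1 .$$

By Lemma 3.1, $\inf_\tau\|\tilde u_N^\tau\|\ge\epsilon\psi(N)>\epsilon$, so $K^\iota\le N\le T$. If $K_{exit}>N$, the lemma would also give $\|u_N\|>\epsilon$, a contradiction. Hence $K_{exit}\le N\le T$.

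### B.2 Part (ii)

Let $q_0=2/(1+\beta/L)>1$. Since $\eta\le b$, we have $a=1+\beta/L+\mathcal O(b)$, $c=2+\mathcal O(b)$ and $q=q_0+\mathcal O(b)$. So (2.3) gives $T\sim\log(1/b)/(2\log q_0)$.

Moreover, $\log a/\log q=\kappa+\mathcal O(b)$ and $b\log b\to0$. Hence (2.3) also gives
$$a^{-2T}=\Big(\frac b{c\log q}\Big)^{\log a/\log q}\sim\Big(\frac b{2\log q_0}\Big)^{\kappa}. \tag{B.1}$$
Since $a^{-N}\le2a^{-T}$ and $1-\sigma>1/4$, it follows that $\Delta=\mathcal O(b^\kappa+b^2)$.

### B.3 Part (iii)

Suppose $\Phi(K)>1$. Discarding non-positive terms gives
$$a^{2K}\theta_{us}^2>Dc^{2K}\qquad\text{and}\qquad a^{2K}>2Kbc^{2K-1}.$$
The first inequality implies $\theta_{us}^2>D$. By (2.3), the second reads $(2K\log q)\,q^{2K}<q^{2T}$. Thus $2K\log q<1$ or $K<T$.

It remains to show that $K^\iota\le K$. Write $\psi(K)=X-Y$, where $X=a^K\theta_{us}$. Since $a<2<c$,
$$0\le X\le c^K\theta_{us},\qquad 0\le Y\le b\big(c^K\theta_s+Kc^{K-1}\theta_{us}\big).$$
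Using $2\theta_s\theta_{us}\le1$ and $b<D$, we obtain $2XY\le Dc^{2K}+2Kbc^{2K-1}\theta_{us}^2$. Therefore $X(X-2Y)\ge\Phi(K)>1$. This forces $X>Y$ and $(X-Y)^2>1$. So $\psi(K)>1$, and Lemma 3.1 gives $K^\iota\le K$. ∎

## C. Proof of Theorem 3.3 (Optimal threshold)

Theorem 3.2 gives $\Delta^*\le\Delta$. For lower bounds, take $b<1$ small enough that $T\ge1$. We use two admissible sequences, both with $A_k=aP$ for all $k$.

First let every $B_k$ be zero, and choose $u_0$ with $\theta_{us}=a^{-T}$. Then $\|\tilde u_K^\tau\|=\epsilon a^{K-T}\le\epsilon$ for $1\le K\le T$, so $K^\iota>T$. Hence
$$\Delta^*\ge a^{-2T}. \tag{C.1}$$

Next choose a stable index $i$, an unstable index $j$, and $u_0=\epsilon(\theta_sv_i+\theta_{us}v_j)$ with $a\theta_{us}=(b/n)\theta_s$. Let $B_0=-(b/n)(v_iv_j^\top+v_jv_i^\top)$, and let $B_k=0$ for $k\ge1$. Then $\tilde u_1^\tau=-\epsilon(b/n)\theta_{us}v_i$, and $\tilde u_K^\tau=0$ for $K\ge2$. So $K^\iota=\infty$, and
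$$\Delta^*\ge\theta_{us}^2=\frac{b^2}{n^2a^2+b^2}. \tag{C.2}$$
Together, (B.1), (C.1), (C.2) and Theorem 3.2(ii) prove (iii).

For (i) and (ii), recall from (2.3) that $D/b$ is constant. There are three cases.

- If $\beta/L>\sqrt2-1$, then $\kappa>1$, so $\Delta^*\le\Delta=o(D)$.
- If $\beta/L<\sqrt2-1$, then $\kappa<1$, so (B.1) and (C.1) give $\Delta^*/D\to\infty$.
- If $\beta/L=\sqrt2-1$, then $\kappa=1$ and $q_0=\sqrt2$. By (B.1), $a^{-2T}/b\to1/\log2>1.44$, whereas $D/b=\sqrt2<1.42$. So (C.1) gives $\Delta^*>D$ for small $b$. ∎
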